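# Overcoming Underreaching with Nonexpansive Hybrid Scattering Networks Takes Depth exp(Θ(√log n)) on Worst-Case Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid scattering networks were designed to reach distant nodes of a graph without washing out the signal on the way. We determine how many layers this takes when all weight matrices have spectral norm at most one and all activations are 1-Lipschitz. On connected graphs with at most $n$ nodes and any fixed degree bound $\Delta\ge3$, the worst-case depth needed for constant sensitivity between two given nodes is $\exp(\Theta(\sqrt{\log n}))$. For the upper bound, we build one network that works on all these graphs. It has depth and width $\exp(O(\sqrt{\log n}))$ and uses $O(\log n)$ dyadic diffusion scales. Given indicators of the source and the target, its Jacobian between them is close to one near the zero signal, whatever the diameter or commute time. If the width is unrestricted, the activation can be the absolute value. The lower bound holds on trees of maximum degree three, at any width, for all networks composed of nonexpansive local layers and nonexpansive spectral filters with bounded integral Lipschitz constant. In contrast, message passing alone, or wavelets with affine activations, need nearly linear depth.

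## 1 Introduction

Graph neural networks (GNNs) describe a node by collecting information along edges. This works poorly when the relevant information is far away. A shallow network never sees it, which is called *underreaching* [2]. A deep network tends to average it away, which is studied as *oversmoothing* [3] and *oversquashing* [4], [5].

Wenkel, Min, Hirn, Perlmutter and Wolf [1] proposed hybrid scattering networks as a remedy. These combine low-pass filters with band-pass diffusion wavelets, and an attention module lets each node weigh the filter responses. Theorem 2 of [1] shows, under a nondegeneracy hypothesis, that a cascade of $O(\log d)$ wavelets detects a structural difference $d$ steps away. However, it gives no margin, and its authors note that deep message passing probably satisfies a similar theorem. Their main thesis is that scattering balances oversmoothing against underreaching. The frame bound offered in support controls how much energy survives a layer, but not where that energy goes.

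We therefore ask a quantitative question. *How many layers does a scattering network need to deliver a feature of one node to another node at nearly full strength?* Some normalization is necessary, since a weak signal can always be multiplied by a large weight. We use the one on which scattering theory rests: every layer is nonexpansive.

Our main contribution is the answer. On connected graphs with at most $n$ nodes and degrees at most $\Delta$, where $3\le\Delta<n$, the worst-case depth is
$$\exp\big(\Theta(\log\Delta+\sqrt{\log n})\big).$$
For bounded degrees, this is smaller than every power of $n$. Thus these networks can cross every bottleneck and every distance in subpolynomial depth. One choice of parameters does so on all the graphs, for sufficiently small signals, once the two nodes are marked. The depth is also larger than every power of $\log n$, so the logarithmic depth that suffices for detection in [1] does not suffice for delivery. Other filters with bounded integral Lipschitz constant can improve at most the constant in the exponent. As in [1], a wavelet of any scale is applied within one layer.

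Sec. 2 discusses related work, and Sec. 3 fixes notation. Sec. 4 defines the networks. Sec. 5 states the results and sketches the proofs, and Sec. 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

Diffusion scattering on graphs was developed in [6], [7], [8], with an emphasis on stability and energy bounds. It was adapted to node-level learning in [1]. Jiang et al. [9] combine framelet scattering with message passing to limit oversmoothing and oversquashing.

Measuring long-range influence by a Jacobian is standard [5]. Di Giovanni et al. [10] relate it to commute time for message passing and test it on source-to-target transfer tasks. Arroyo et al. [11] connect it to the contraction of individual layers, and Bianchi [12] distinguishes reachability from effective range. Distance-independent lower bounds are known for spectral architectures [13], [14], but they carry a factor of the inverse graph size. Bundle networks [15] combine heat kernels with node-wise orthogonal maps, and are universal when the weights are unconstrained. Hierarchical models [16] shorten distances by coarsening the graph. To our knowledge, no earlier result gives sensitivity close to one on all bounded-degree graphs with subpolynomially many nonexpansive wavelet layers, or shows that polylogarithmically many are too few.

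Closest in spirit is the work of Nagar, Lin and Levie [17]. They track signals with position observables and move them using complex phases. We use both ideas. For lattices with engineered long-range couplings, fast transfer protocols and speed limits appear in Tran et al. [18].

Our proofs borrow four further tools:

- Schrödinger bridges [19];
- the damped Sinkhorn iteration [20];
- the gradual conversion of one state into another by means of a small catalyst, due to Belovs and Yolcu [21];
- a smoothing argument for almost commuting matrices [22].

The new ingredients are the multiscale decomposition in Lemma 1 and the trees in Lemma 3.

## 3 Geometric Deep Learning Background

### 3.1 Graph Signal Processing

All graphs $G=(V,E)$ are simple, unweighted and connected. A *marked graph* $(G,u,v)$ has two distinct distinguished nodes. We write $\mathcal G(n,\Delta)$ for the finite family of marked graphs with at most $n$ nodes and degrees at most $\Delta$.

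Let $W$ and $D$ be the adjacency and degree matrices, and let $\mathcal L=I-D^{-1/2}WD^{-1/2}$. The spectrum of $\mathcal L$ lies in $[0,2]$. Its smallest positive eigenvalue is at least the reciprocal of the diameter times the sum of the degrees [23, Lemma 1.9]. Hence
$$\lambda_2\ge n^{-3}.\tag{1}$$

A feature matrix $X$ has one row $X[x]$ for each node $x$. Its columns are *signals*, or *channels*, and $[X,Y]$ denotes concatenation when $X$ and $Y$ are feature matrices. Products and functions of signals are taken entrywise, and $1_u$ is the indicator of $u$. We use the Frobenius norm for feature matrices, the operator norm for weights and linear maps, and $|\cdot|$ for the Euclidean norm of a row. A function $f$ on $V$ acts on feature matrices by multiplication, and $[f,A]=fA-Af$ for a linear map $A$. The letters $c,C$ denote positive absolute constants.

### 3.2 Geometric Scattering

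Put $T=I-\mathcal L/2$ and $Q_k=T^{2^k}$. These matrices are symmetric and entrywise nonnegative, and they have norm one. The diffusion filter bank is
$$\Psi_0=I-Q_0,\qquad \Psi_k=Q_{k-1}-Q_k\quad(1\le k\le K),\qquad \Psi_{K+1}=Q_K .$$
The last filter is low-pass and the others are wavelets. This is the bank of [1] conjugated by $D^{1/2}$, which turns the weighted norm used there into the Euclidean norm.

### 3.3 Measuring Long-Range Influence

**Definition 1 (Gain).** The *gain* of a network $F$ from $u$ to $v$ is the supremum of
$$|F(X)[v]-F(X')[v]|\,/\,\|X-X'\|$$
over distinct inputs $X,X'$ that differ only in row $u$.

The gain bounds the Jacobian block $\partial F[v]/\partial X[u]$ at every input where it exists. A nonexpansive network has gain at most one.

## 4 Normalized Hybrid Scattering Networks

**Definition 2 (Hybrid Network).** A *wavelet layer* is a linear map
$$AX=\sum_{k=0}^{K+1}\Psi_kX\Theta_k,\qquad \|\Theta_k\|\le1 .\tag{2}$$
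A *hybrid network* of depth $L$ is given by $X^\ell=\sigma_\ell(A_\ell X^{\ell-1})$ for $1\le\ell\le L$. Here $A_\ell$ is a wavelet layer, and $\sigma_\ell$ is a 1-Lipschitz map between Euclidean spaces that is applied to every row. The *width* is the largest number of channels.

All parameters are shared between nodes, so a hybrid network is permutation equivariant and runs on any graph. Concatenating the filter responses, as in the Scattering GCN of [1], corresponds to block weight matrices.

A *gate* is a linear map that multiplies each row by its own matrix of norm at most one. Attention over filter responses, with the scores held fixed, is an example. Our construction first uses gates and then shows that a hybrid network can compute and apply them itself.

The lower bound holds for a much larger class. It is based on the integral Lipschitz condition from the stability theory of GNNs [24].

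**Definition 3 (Stable Network).** For $\kappa\ge1$, a *$\kappa$-stable network* of depth $L$ is a composition of $L$ maps, each of one of two types.

1. A *spectral filter* $X\mapsto\sum_\lambda E_\lambda X\Theta(\lambda)$, where the $E_\lambda$ are the eigenprojections of $\mathcal L$. The matrix response satisfies $\|\Theta(\lambda)\|\le1$ on $[0,2]$ and $\|\Theta(\lambda)-\Theta(\lambda')\|\le\kappa|\log(\lambda/\lambda')|$ on $(0,2]$.
2. A nonexpansive map whose output at each node depends only on the inputs within $\kappa$ steps of that node.

These maps may depend on the graph in any way. The class contains gates, node-dependent activations, nonexpansive message passing, the low-pass GCN filters of [1], and the global average $E_0$.

**Proposition 1.** *A hybrid network of depth $L$ is a 4-stable network of depth $2L$, for every $K$. In particular, each of its layers is nonexpansive.*

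## 5 Theory of Hybrid Scattering Networks

We first note that neither nonlinearity nor wide filters are enough alone.

**Proposition 2.** *Let $u,v$ be antipodal nodes of a cycle of even length $n$. A network with fewer than $n/2$ one-step message passing layers has gain zero. A hybrid network of depth $L$ with affine activations has gain at most $CL(\log n)/n$.*

Together, they succeed on every graph.

**Theorem 1.** *Let $n\ge2$, $\Delta\ge1$, $0<\varepsilon<1$ and $K=\lceil6\log_2n\rceil$, and put*
$$L_0=\big(\Delta\,e^{\sqrt{\log n}}/\varepsilon\big)^{C}.$$

*(a) There are $r>0$ and a hybrid network $F$, of depth and width at most $L_0$, with the following property. For every $(G,u,v)\in\mathcal G(n,\Delta)$, the output $F([s,1_u,1_v])$ is linear in the signal $s$ for $\|s\|\le r$, and for these signals*
$$\big|F([s,1_u,1_v])[v]-s[u]\big|\le\varepsilon\|s\| .$$

*(b) There is a hybrid network $F$ of depth at most $L_0$ and unrestricted width, each of whose activations adds a bias and takes entrywise absolute values, such that for every $(G,u,v)\in\mathcal G(n,\Delta)$,*
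$$\frac{\partial F([s,1_u,1_v])[v]}{\partial s[u]}\ge1-\varepsilon\quad\text{at } s=0 .$$

**Remark 1.** The radius $r$ depends only on $n,\Delta,\varepsilon$. We do not estimate it, and it may be very small. Replacing each $\sigma_\ell$ by $\sigma_\ell(r\,\cdot)/r$ gives (a) for all $\|s\|\le1$, with markers $1_u/r$ and $1_v/r$. If the gates are supplied by a separate attention module, no restriction on $s$ is needed (Lemma 2).

The next theorem shows that the dependence on $n$ is optimal, up to the constant in the exponent.

**Theorem 2.** *For every $n\ge2$ there is a marked tree in $\mathcal G(n,3)$ on which every $\kappa$-stable network of depth $L$, of any width, has gain at most*
$$C\kappa L\,e^{-c\sqrt{\log n}} .$$

Let $L^*(n,\Delta)$ be the least $L$ such that each marked graph in $\mathcal G(n,\Delta)$ admits a hybrid network of depth at most $L$ with gain at least $1/2$. The width and $K$ are unrestricted.

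**Corollary 1.** *For $3\le\Delta<n$,*
$$c\big(\log\Delta+\sqrt{\log n}\big)\le\log\big(2L^*(n,\Delta)\big)\le C\big(\log\Delta+\sqrt{\log n}\big).$$

With more channels and distinct node features, all pairs of nodes can communicate at once.

**Corollary 2.** *Let $G$ have at most $n$ nodes and degrees at most $\Delta$, and let $X$ have distinct rows. Let $\Phi:\mathbb R^V\to\mathbb R^V$ be any nonexpansive map with $\Phi(0)=0$. Then there are $R>0$ and a hybrid network $F$ of depth at most $L_0$, both depending on these data, such that*
$$\|F([s,RX])-\Phi(s)\|\le\varepsilon\|s\|\qquad\text{whenever }\|s\|\le1 .$$

For example, $\Phi$ may be any permutation of the nodes. Every feature then reaches its destination, and no component of the signal is smoothed away.

### 5.1 The Upper Bound

A *program* starts with the list of signals $1_u,1_v$ and appends one nonnegative signal in each step. The new signal is either some $Q_k$ applied to an earlier signal, or a fixed function of the earlier signals evaluated node by node. The steps do not depend on the marked graph. The key to Theorem 1 is the following lemma.

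**Lemma 1.** *Let $0<\delta<1$ and $K=\lceil6\log_2n\rceil$. There are numbers $N,B\ge1$, scales $k_1,\dots,k_N\le K$ and a program, all depending only on $n,\Delta,\delta$, with the following properties. The numbers $N,B$ and the length of the program are at most $(\Delta e^{\sqrt{\log n}}/\delta)^C$. On each marked graph in $\mathcal G(n,\Delta)$, the program produces signals $a_i,b_i$ with*
$$\sum_{i=1}^N\big(\|a_i\|^2+\|b_i\|^2\big)\le B,\qquad \Big\|\sum_{i=1}^N\big(b_i\cdot Q_{k_i}a_i-a_i\cdot Q_{k_i}b_i\big)-(1_v-1_u)\Big\|_1\le\delta .\tag{3}$$

*Proof sketch.* We regard $1_v-1_u$ as a transport problem for the kernel $Q_K$. Its entropic cost is $O(\log n)$. At each scale, we split the current transport plan at a threshold $\beta$. The cheap part yields terms of (3) of size $e^{O(\beta)}$. The expensive part has little mass. We cut each of its jumps in two and pass it to the next finer scale, which multiplies the cost bound by only $1+5/\beta$. The total loss is $e^{O(\beta+K/\beta)}$, and we take $\beta\approx\sqrt K$. ∎

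Each term in (3) is the rate at which a small rotation of two channels, driven by $Q_{k_i}$, moves energy between nodes. So a faint copy of the signals $a_i,b_i$ can pump energy from $u$ to $v$ while remaining almost unchanged.

**Lemma 2.** *Assume (3), and let $m=\lceil B^2/\delta^2\rceil$. There are a wavelet layer $A$ on $2N+1$ channels, depending only on $m$ and the $k_i$, and gates $\mathsf G_1,\dots,\mathsf G_m$ with the following property. The linear map $J$ that sends $s$ to the first channel of $\mathsf G_mA\cdots\mathsf G_1A\,[s,0]$ satisfies*
$$J_{vu}\ge1-\sqrt{3\delta}.$$
*The matrix used by $\mathsf G_\ell$ at a node is a fixed function of the values of $1_u,1_v,a_i,b_i,Q_{k_i}a_i,Q_{k_i}b_i$ at that node.*

*Proof sketch for Theorem 1.* The first layers run the program on separate channels, at a reduced amplitude. The remaining layers read those channels and apply the gates. ∎

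### 5.2 The Lower Bound

**Lemma 3.** *Let $h\ge1$ be an integer and $N=2^h$. There is a tree with degrees at most three and at most $2^{7h^2}$ nodes, and a surjection $f:V\to\{0,\dots,N-1\}$ that changes by at most one along each edge, such that*
$$\big\|[f,\,z(\mathcal L+z)^{-1}]\big\|\le C\sqrt N\qquad\text{for all }0<z\le1 .$$

*Proof sketch for Lemma 3 and Theorem 2.* We hang binary trees of $h+1$ different sizes from a path, arranged like the marks on a ruler. Consecutive sizes differ by the factor $N^5$. At any diffusion time, the small trees hold almost none of the diffusing mass. The large trees absorb it and shield the remaining trees from each other. Hence no scale moves energy efficiently along the path. This bound passes from resolvents to all integral Lipschitz filters, so crossing the path takes $N^{\Omega(1)}$ layers, while $\log n$ is of order $(\log N)^2$. ∎

## 6 Conclusion

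Nonexpansive hybrid scattering networks can carry a small signal between any two marked nodes of a bounded-degree graph, almost without loss, in $\exp(O(\sqrt{\log n}))$ layers. Both the wavelets and the node-wise nonlinearity are needed. In the worst case, no $\kappa$-stable architecture with bounded $\kappa$ improves the order of the exponent.

These results concern what networks can express, and they do not show that training finds the parameters. Depth counts layers, not the sparse products needed to evaluate a wavelet. The lower bound does not cover rewiring or global attention. We leave open the constant in the exponent, the least possible width, and the largest possible radius $r$.

## Appendix A

### A.1 Proofs of Propositions 1 and 2

With $\omega=1-\lambda/2$, the response of (2) is
$$\Theta(\lambda)=\Theta_0+\sum_{k=0}^K\omega^{2^k}(\Theta_{k+1}-\Theta_k).$$
The responses of the $\Psi_k$ are nonnegative and sum to one. Thus $\Theta(\lambda)$ is a convex combination of the $\Theta_k$ and has norm at most one. Moreover,
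$$\|\lambda\Theta'(\lambda)\|\le2(1-\omega)\sum_{k\ge0}2^k\omega^{2^k-1}\le4(1-\omega)\sum_{t\ge1}\omega^{t-1}=4 .$$
Activations are maps of the second type in Definition 3. This proves Proposition 1.

The first claim of Proposition 2 is immediate. With affine activations, the linear part of the network is a spectral filter with $\|\Theta\|\le1$ and, by the product rule, $\|\lambda\Theta'\|\le4L$. Its $(v,u)$ block is
$$\frac1n\sum_{j=0}^{n-1}(-1)^j\,\Theta\big(1-\cos(2\pi j/n)\big).$$
Pair consecutive terms of the sum. The first pair contributes at most $2$. The others contribute at most $4L$ times the total variation of $\log(1-\cos(2\pi j/n))$ over $1\le j<n$, and this variation is at most $C\log n$. ∎

### A.2 Transport Plans

Let $Q$ be one of the $Q_k$. A *plan* for $Q$ is a nonnegative matrix $\gamma$ that vanishes wherever $Q$ does. Its *marginals* are its row sums $\gamma_1$ and column sums $\gamma_2$. Its *mass* $\|\gamma\|_1$ is the sum of its entries, and we put $\partial\gamma=\gamma_2-\gamma_1$. Its *cost* is
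$$H_Q(\gamma)=\sum_{x,y}\gamma_{xy}\log\frac{\gamma_{xy}}{Q_{xy}\sqrt{\gamma_1(x)\gamma_2(y)}} .$$
Sums containing logarithms run over the support of the plan. If $\mu,\nu\ge0$ are positive on the supports of $\gamma_1,\gamma_2$, then $\log t\le t$ gives
$$H_Q(\gamma)\le\sum_{x,y}\gamma_{xy}\log\frac{\gamma_{xy}}{Q_{xy}\sqrt{\mu_x\nu_y}}+\frac{\|\mu\|_1+\|\nu\|_1}2 .\tag{4}$$
For signals $a,b\ge0$, define the plan $\gamma^{a,b}_{xy}=a_xQ_{xy}b_y$. Then $\partial\gamma^{a,b}=b\cdot Qa-a\cdot Qb$.

**Lemma 4 (Halving).** *Let $\gamma$ be a plan for $Q=Q_k$ with $k\ge1$. Put $R=Q_{k-1}$ and*
$$\omega_z=\sum_{x,y:\,Q_{xy}>0}\gamma_{xy}R_{xz}R_{zy}/Q_{xy}.$$
*There is a plan for $R$ with marginals $\gamma_1+\omega$ and $\gamma_2+\omega$, mass $2\|\gamma\|_1$, and cost at most $H_Q(\gamma)$.*

*Proof.* Let $\pi_{xzy}=\gamma_{xy}R_{xz}R_{zy}/Q_{xy}$, $\alpha_{xz}=\sum_y\pi_{xzy}$ and $\alpha'_{zy}=\sum_x\pi_{xzy}$. Since $Q=R^2$, we have $\sum_z\pi_{xzy}=\gamma_{xy}$. So $\alpha$ has marginals $(\gamma_1,\omega)$ and $\alpha'$ has marginals $(\omega,\gamma_2)$. By $\log t\le t-1$,
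$$H_R(\alpha)+H_R(\alpha')-H_Q(\gamma)=\sum\pi_{xzy}\log\frac{\alpha_{xz}\alpha'_{zy}}{\omega_z\pi_{xzy}}\le\sum_z\omega_z-\sum\pi_{xzy}=0 .$$
Finally, $H_R(\alpha+\alpha')\le H_R(\alpha)+H_R(\alpha')$. This follows entrywise from the log-sum inequality and $\sqrt{st}+\sqrt{s't'}\le\sqrt{(s+s')(t+t')}$. The plan $\alpha+\alpha'$ is as required. ∎

A program cannot store a plan, because a plan is indexed by pairs of nodes. The next lemma builds a substitute from the marginals alone.

**Lemma 5 (Scaling).** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that $\mu,\nu$ are the marginals of a plan $\gamma^*$ for $Q$ with mass $M\le U$ and cost at most $U$. Let $\Lambda\ge4$ be an integer. From $\mu$ and $\nu$, in $O(\Lambda^3)$ program steps, one can compute $e^p$ and $e^q$ for functions $p,q:V\to[-\Lambda,\Lambda]$ such that the plan*
$$\gamma_{xy}=\sqrt{\mu_x}\,Q_{xy}\sqrt{\nu_y}\;e^{p_x+q_y}$$
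*satisfies*
$$\mathsf E:=\|\gamma_1-\mu\|_1+\|\gamma_2-\nu\|_1\le\frac{c_0U}\Lambda,\qquad \mathsf S:=\sum\gamma_{xy}(p_x+q_y)_+\le U+M+\frac{c_0U}\Lambda .$$

*Proof.* Set $p=0$ outside the support of $\mu$ and $q=0$ outside the support of $\nu$. On these supports define
$$\hat p=\log\frac{\sqrt\mu}{Q(\sqrt\nu\,e^q)},\qquad\hat q=\log\frac{\sqrt\nu}{Q(\sqrt\mu\,e^p)} .$$
The denominators are positive because $\gamma^*$ exists. Let $\rho=(1+\Lambda^{-2})^{-1}$. Consider the map that sends $(p,q)$ to $(\rho\hat p,\rho\hat q)$, clipped to $[-\Lambda,\Lambda]$. It is a $\rho$-contraction in the supremum norm. We iterate it $\Lambda^3$ times from zero. Since $\rho^{\Lambda^2}\le1/2$, the result is within $\Lambda2^{-\Lambda}\le1/\Lambda$ of the fixed point.

We first estimate $\mathsf E$ and $\mathsf S$ at the fixed point. There $\gamma_1=\mu e^{p-\hat p}$, and $p_x$ lies between $0$ and $\hat p_x$. Thus $p_x(\mu_x-\gamma_1(x))\ge0$.

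- If $|p_x|<\Lambda$, then $|\hat p_x-p_x|=|p_x|/\Lambda^2\le1/\Lambda$. Hence $|\mu_x-\gamma_1(x)|\le2\mu_x/\Lambda$.
- If $|p_x|=\Lambda$, then $|\mu_x-\gamma_1(x)|=p_x(\mu_x-\gamma_1(x))/\Lambda$.

The same holds for $q$. With $\mathsf Z=\langle p,\mu-\gamma_1\rangle+\langle q,\nu-\gamma_2\rangle\ge0$, we obtain
$$\mathsf E\le(4M+\mathsf Z)/\Lambda .$$
Next,
$$\langle p,\mu\rangle+\langle q,\nu\rangle-H_Q(\gamma^*)=\sum\gamma^*_{xy}\log\frac{\gamma_{xy}}{\gamma^*_{xy}}\le\|\gamma\|_1-M\le\mathsf E .$$
Therefore $\sum\gamma_{xy}(p_x+q_y)+\mathsf Z\le U+\mathsf E$. Since $|t|e^t\le1$ for $t\le0$, the negative terms of this sum have total size at most $\langle\sqrt\mu,Q\sqrt\nu\rangle\le M$. Hence
$$\mathsf S+\mathsf Z\le U+M+\mathsf E .$$
It follows that $\mathsf E\le(6U+\mathsf E)/\Lambda$. So $\mathsf E\le8U/\Lambda$ and $\mathsf S\le U+M+8U/\Lambda$. In particular, $\|\gamma\|_1\le3U$ and $\mathsf S\le4U$.

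Passing from the fixed point to the computed iterate changes each $p_x+q_y$ by at most $2/\Lambda$. It therefore changes each $\gamma_{xy}$ by a relative amount of at most $4/\Lambda$. So $\mathsf E$ and $\mathsf S$ change by $O(U/\Lambda)$. ∎

### A.3 Proof of Lemma 1

Set
$$\beta=\log(4\Delta)+\sqrt K,\qquad U_k=(\beta+3\log n)\Big(1+\frac5\beta\Big)^{K-k},\qquad\Lambda=\Big\lceil\frac{c_0(K+5)U_0}\delta\Big\rceil .$$
Then $\beta\ge2$ and $\Lambda\ge\max(4,c_0\beta)$. The program passes through the scales $k=K,K-1,\dots,0$. At scale $k$ it holds two signals $\mu,\nu$ with the following property.

> $(\ast)$ They are the marginals of some plan for $Q_k$ with cost at most $U_k$ and mass $M\le2U_k/\beta$.

*Start.* Take $\mu=1_u$ and $\nu=1_v$. The projection $E_0$ has entries at least $n^{-2}$, so (1) gives
$$(Q_K)_{uv}\ge n^{-2}-e^{-n^3/2}\ge n^{-3}.$$
The plan with a single entry $1$ at $(u,v)$ thus has cost at most $3\log n$, and $(\ast)$ holds.

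*Splitting at scale $k$.* Apply Lemma 5 with $U=U_k$ to obtain $p,q$ and $\gamma$. For each integer $j\in[-\Lambda,\Lambda]$, compute
$$a_j=\sqrt\mu\,e^{p-j}\,1_{\lfloor p\rfloor=j},\qquad b_j=\sqrt\nu\,e^{q+j}\,1_{q+j\le\beta},\qquad b'_j=\sqrt\nu\,e^{q+j}\,1_{q+j>\beta}.$$
Then
$$\gamma=\sum_j\gamma^{a_j,b_j}+\gamma',\qquad\text{where }\gamma'=\sum_j\gamma^{a_j,b_j'} .$$
The program outputs the pairs $(a_j,b_j)$ with scale $k$. They satisfy
$$\|a_j\|^2+\|b_j\|^2\le(e^2+e^{2\beta})M\le2e^{2\beta}U_0 ,\tag{5}$$
$$\Big\|(\nu-\mu)-\sum_j\partial\gamma^{a_j,b_j}-\partial\gamma'\Big\|_1\le\mathsf E\le c_0U_0/\Lambda .\tag{6}$$
The remainder $\gamma'$ is the restriction of $\gamma$ to a set of pairs on which $p_x+q_y>\beta$.

*From $k$ to $k-1$.* Let $k\ge1$. The last observation and (4) give $\|\gamma'\|_1\le\mathsf S/\beta$ and $H_{Q_k}(\gamma')\le\mathsf S+M$. Furthermore,
$$\mathsf S+M\le U_k+2M+c_0U_k/\Lambda\le U_k(1+5/\beta)=U_{k-1}.$$
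By Lemma 4, the signals $\gamma'_1+\omega$ and $\gamma'_2+\omega$ satisfy $(\ast)$ at scale $k-1$. We take them as the new $\mu$ and $\nu$, so that the new $\nu-\mu$ equals $\partial\gamma'$. They can be computed in $O(\Lambda)$ steps, because
$$\gamma'_1=\sum_ja_j\cdot Q_kb'_j,\qquad\gamma'_2=\sum_jb'_j\cdot Q_ka_j,\qquad\omega=\sum_j(Q_{k-1}a_j)\cdot(Q_{k-1}b'_j).$$

*The last remainder.* Let $k=0$. The nonzero entries of $Q_0$ are at least $1/(2\Delta)$, and $e^\beta\ge4\Delta$. On the support of $\gamma'$ we therefore have
$$\gamma_1(x)\gamma_2(y)\ge\gamma_{xy}^2>4\mu_x\nu_y .$$
So $\gamma_1(x)>2\mu_x$ or $\gamma_2(y)>2\nu_y$. In the first case $\gamma_1(x)\le2|\gamma_1(x)-\mu_x|$, and the second case is analogous. Summing over these rows and columns gives $\|\gamma'\|_1\le2\mathsf E$. Hence $\|\partial\gamma'\|_1\le4c_0U_0/\Lambda$.

*Totals.* Telescoping (6) over the $K+1$ scales bounds the error in (3) by $(K+5)c_0U_0/\Lambda\le\delta$. There are $N=(K+1)(2\Lambda+1)$ pairs, and by (5) we may take $B=2Ne^{2\beta}U_0$. The program has length $O(K\Lambda^3)$. Since
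$$U_0\le(\beta+3\log n)\,e^{5\sqrt K}\qquad\text{and}\qquad e^{2\beta}=16\Delta^2e^{2\sqrt K},$$
all these quantities obey the stated bound. ∎

### A.4 Proof of Lemma 2

Let $\eta=(2m)^{-1/2}$, so that $\eta B\le\delta$. Let $A$ fix the first channel and act on the $i$-th of the $N$ remaining pairs of channels by
$$(a,b)\mapsto(1+\eta^2)^{-1/2}\,(a-\eta Q_{k_i}b,\ b+\eta Q_{k_i}a).$$
This is a wavelet layer, because $Q_{k_i}=\sum_{k>k_i}\Psi_k$ and $\sum_k\Psi_k=I$. The corresponding block of $\Theta_k$ is a rotation for $k>k_i$, and is $(1+\eta^2)^{-1/2}I$ otherwise.

Write $\mathcal E(Y)$ for the signal $x\mapsto|Y[x]|^2$. Let $Z=[0,a_1,b_1,\dots,a_N,b_N]$, and let $g=\sum_i(b_i\cdot Q_{k_i}a_i-a_i\cdot Q_{k_i}b_i)$. Expanding the squares gives
$$(1+\eta^2)\,\mathcal E(AZ)=\mathcal E(Z)+2\eta g+\eta^2\sum_i\big((Q_{k_i}a_i)^2+(Q_{k_i}b_i)^2\big).$$
Hence $\|\mathcal E(AZ)-\mathcal E(Z)-2\eta g\|_1\le2\eta^2B$. Define the reference states
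$$Y_\ell=\big[\sqrt{1-\ell/m}\;1_u+\sqrt{\ell/m}\;1_v,\ 0\big]+\sqrt\eta\,Z,\qquad0\le\ell\le m .$$
Since $2\eta^2=1/m$,
$$\|\mathcal E(AY_{\ell-1})-\mathcal E(Y_\ell)\|_1\le\frac{\|1_u-1_v+g\|_1+\eta B}m\le\frac{2\delta}m .\tag{7}$$

We now define $\mathsf G_\ell$ at a node $x$. Put $w=(AY_{\ell-1})[x]$, $y=Y_\ell[x]$ and $t=\sqrt{(|y|^2-|w|^2)_+}$. The gate acts on a row $\xi$ by
$$\xi\mapsto\xi'=\frac{\langle\xi,w\rangle}{|w|^2+t^2}\,y ,$$
or by zero if $w=y=0$. The denominator equals $\max(|w|^2,|y|^2)$, so this map has norm at most one. It depends only on the values listed in the lemma. We have
$$\xi'-y=\frac{\langle\xi-w,w\rangle-t^2}{|w|^2+t^2}\,y ,$$
and the Cauchy–Schwarz inequality gives
$$|\xi'-y|^2\le|\xi-w|^2+t^2 .$$
This last inequality also holds when $w=y=0$.

Let $X_0=[1_u,0]$ and $X_\ell=\mathsf G_\ell AX_{\ell-1}$. Summing over the nodes and using (7) and $\|A\|\le1$, we get
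$$\|X_\ell-Y_\ell\|^2\le\|X_{\ell-1}-Y_{\ell-1}\|^2+2\delta/m .$$
Initially $\|X_0-Y_0\|^2\le\eta B\le\delta$. Thus $\|X_m-Y_m\|^2\le3\delta$. The first channel of $Y_m$ is $1_v$, which proves the claim. ∎

### A.5 Proof of Theorem 1

We use Kirszbraun's theorem: a 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space.

**Lemma 6.** *Let $\mathcal Y$ be a finite set of vectors at mutual distances at least $4r$. For each $y\in\mathcal Y$, let $g_y$ be a 1-Lipschitz map, between two fixed Euclidean spaces, with $g_y(0)=0$. Then some 1-Lipschitz $\sigma$ satisfies $\sigma(y,\xi)=(y/2,g_y(\xi))$ for all $y\in\mathcal Y$ and $|\xi|\le r$.*

*Proof.* For two points with the same $y$, the Lipschitz bound is assumed. For $y\ne y'$, the squared distance between the images is at most $|y-y'|^2/4+4r^2\le|y-y'|^2$. Now extend the map. ∎

**Part (a).** Apply Lemmas 1 and 2 with $\delta=\varepsilon^4/12$. Since $\|J\|\le1$,
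$$\|J^{\mathsf T}1_v-1_u\|^2\le2-2J_{vu}\le\varepsilon^2 .$$
Thus $|(Js)[v]-s[u]|\le\varepsilon\|s\|$ for all $s$. It remains to realize $J$ by one network.

Extend the program so that it also produces $Q_{k_i}a_i$ and $Q_{k_i}b_i$. We run it on *control channels*, which hold a known positive multiple of the list of signals. The channel $s$ passes through unchanged.

Consider a node-wise step. As the marked graph and the node vary, the control rows range over a finite set. On that set, the required map becomes 1-Lipschitz after multiplication by a small positive constant. It then extends to an activation. To append $Q_k$ applied to a signal, first copy the signal by a node-wise step. Then apply a wavelet layer whose weights are diagonal with entries $0$ and $1$.

After the program, pad $s$ with $2N$ zero channels. Apply $m$ layers whose linear part is $A$ on these $2N+1$ *signal channels* and the identity on the control channels. Lemma 6 supplies activations that apply $\mathsf G_\ell$ and halve the control rows. One radius $r>0$ serves for all $m$ layers. If $\|s\|\le r$, every row of the signal channels has norm at most $r$ throughout. The first signal channel of the output is therefore $Js$.

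The depth and width are bounded by a constant times the sum of $m$, $N$ and the length of the program. This is at most $L_0$.

**Part (b).** Choose $\delta$ so that $J_{vu}\ge1-\varepsilon/3$, and let $d=2N+1$.

*Step 1: from gates to signs.* A $d\times d$ matrix of norm at most one is a corner of an orthogonal $2d\times2d$ matrix, and hence of a matrix in $SO(2d+1)$. By Givens elimination, the latter is a product of $O(d^2)$ rotations in a fixed sequence of coordinate planes. Round each angle to a multiple of $2\pi2^{-t}$, where $t=O(\log(md/\varepsilon))$, and expand it in binary. This changes $J$ by at most $\varepsilon/3$ in norm.

Let $O_\alpha$ be the plane rotation by $\alpha$, and let $S=\operatorname{diag}(1,\pm1)$. The product $O_{\alpha/2}SO_{-\alpha/2}S$ equals $I$ for the plus sign and $O_\alpha$ for the minus sign. So the rounded $J$ is a product of $O(md^2t)$ factors of two kinds:

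- wavelet layers common to all marked graphs;
- multiplications of one channel by signs $\varsigma_j[x]\in\{\pm1\}$ that are determined by the control row at $x$.

Append the signals $1+\varsigma_j$ to the program.

*Step 2: the control channels.* Every function on a finite set of rows is an affine function of the output of one absolute-value layer. To see this, project the set injectively onto a line and interpolate piecewise linearly. The signals of a program are nonnegative, so a further absolute value does not change them. Each program step can thus be carried out by $O(1)$ absolute-value layers. Scaling down their weights and biases makes the weight norms at most one, and only rescales the result. We end with control channels $\tau(1+\varsigma_j)$ for some $\tau>0$.

*Step 3: the signal channels.* Let $\|s\|\le\zeta$. Except in the sign changes described next, each layer adds to every signal channel a bias that exceeds all its possible entries in magnitude. The absolute value then has no effect. These biases can be chosen layer by layer, proportional to $\zeta$ and uniformly over the marked graphs. They add an offset that does not depend on $s$.

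Fix $0<\theta<1$. To multiply a channel $\xi$ by $\varsigma_j$, replace $\xi$ and the $j$-th control channel by the single channel
$$\big|\sqrt{1-\theta^2}\,\xi+\theta\tau(1+\varsigma_j)-\theta\tau\big|=\sqrt{1-\theta^2}\,\varsigma_j\xi+\theta\tau .$$
The weights have norm one, and the identity holds wherever $|\xi|<\theta\tau$. One more layer subtracts $\theta\tau$ and adds the usual bias. Apart from this temporary shift, all signal entries are bounded by a fixed multiple of $\zeta$. So the condition $|\xi|<\theta\tau$ holds when $\zeta$ is small.

Near $s=0$, the network is therefore affine in $s$. Its linear part tends to the rounded $J$ as $\theta\to0$, uniformly over the marked graphs. Choose $\theta$ so that the difference is at most $\varepsilon/3$, and then choose $\zeta$. ∎

### A.6 Proof of Lemma 3

*The tree.* Let $\Gamma=N^5$, and take a path with nodes $1,\dots,N$. The *level* $\operatorname{lev}(i)\in\{0,\dots,h\}$ is the exponent of $2$ in $i$. Join $i$ by an edge to the root of a complete binary tree with $\Gamma^{\operatorname{lev}(i)}$ leaves. Let $V_i$ consist of $i$ and this tree, so that $|V_i|=2\Gamma^{\operatorname{lev}(i)}$. The degrees are at most three, and the number of nodes is at most $2N\Gamma^h\le2^{7h^2}$. Put $f=i-1$ on $V_i$.

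*A stopped walk.* Fix $0<z\le1$, and let $S=z(\mathcal L+z)^{-1}$. Run a simple random walk that stops before each step with probability $z/(1+z)$. Let $\pi(x,y)$ be the probability that the walk from $x$ stops at $y$. The Neumann series gives $S=D^{1/2}\pi D^{-1/2}$. Since $S$ is symmetric, $S_{xy}=\sqrt{\pi(x,y)\pi(y,x)}$.

Let $p_{ij}$ be the probability that the walk from $i$ stops in $V_j$. A walk that leaves $V_i$ passes through $i$. By the Cauchy–Schwarz inequality,
$$s_{ij}:=\|1_{V_i}S1_{V_j}\|\le\sqrt{p_{ij}p_{ji}}\qquad(i\ne j).\tag{8}$$

We use standard facts about electrical networks [25, Ch. 2]. Stopping corresponds to joining each node $x$ to a ground node with conductance $z\deg(x)$. Let $c_i$ be the effective conductance from $i$ to the ground through $V_i$. Watched on the path, the walk is then the network walk with unit edges and ground conductances $c_i$. We have
$$\tfrac13\min\big(1,z\Gamma^{\operatorname{lev}(i)}\big)\le c_i\le6z\Gamma^{\operatorname{lev}(i)} .\tag{9}$$
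The upper bound follows by summing the ground conductances in $V_i$. The lower bound is Thomson's principle for the unit flow that splits equally among the leaves, whose energy is at most $2+1/(z\Gamma^{\operatorname{lev}(i)})$.

Let $k$ be the largest level with $z\Gamma^k\le1$, and put $w=2^k$. Call a path node *light* if its level is below $k$, and *heavy* if its level is above $k$.

*Light nodes.* The path node $w$ has level $k$. By (9), the effective resistance from any path node to the ground is at most $N+3/(z\Gamma^k)$. The probability $p_{ii}$ equals $c_i$ times the effective resistance from $i$ to the ground. For light $i$, it follows that
$$p_{ji}\le p_{ii}\le6z\Gamma^{k-1}\Big(N+\frac3{z\Gamma^k}\Big)\le\frac{6(N+3)}\Gamma\le15N^{-4}.$$
By (8), $s_{ij}\le4N^{-2}$ whenever $i\ne j$ and one of the two nodes is light.

*The other nodes.* These are the multiples of $w$, and of any two consecutive ones, one is heavy. A heavy node $i$ has $c_i\ge1/3$. The probability that the walk from $i$ reaches a given path node at distance $w$ can only increase if all other ground conductances are removed. It is therefore at most
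$$\frac{1/w}{1/w+c_i}\le\frac1{1+w/3}.$$
Let $i,j$ be multiples of $w$ with $|i-j|=tw$. Each of the $t$ segments between them is crossed from its heavy end either on the way from $i$ to $j$ or on the way from $j$ to $i$. The strong Markov property gives $p_{ij}p_{ji}\le(1+w/3)^{-t}$.

*The commutator.* The $(i,j)$ block of $[f,S]$ has norm $|i-j|s_{ij}$. The norm of $[f,S]$ is at most the largest row sum of this symmetric array. Hence
$$\|[f,S]\|\le4+2w\sum_{t\ge1}t\,(1+w/3)^{-t/2}\le C\sqrt w\le C\sqrt N .\qquad∎$$

### A.7 Proof of Theorem 2

Gains are at most one, so we may assume $n\ge2^7$. Apply Lemma 3 with $h=\lfloor\sqrt{(\log_2n)/7}\rfloor$. Choose $u,v$ with $f(u)=0$ and $f(v)=N-1$.

*Step 1: a logarithm of the Laplacian.* Let $z_0=n^{-3}$ and $\phi(\lambda)=\log\frac{\lambda+z_0}{\lambda+1}$. Put
$$H=\phi(\mathcal L)=-\int_{z_0}^1(\mathcal L+z)^{-1}\,dz .$$
By Lemma 3, $\|[f,H]\|\le C\sqrt N\log n$.

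On $[z_0,2]$ we have $\lambda\phi'(\lambda)\ge1/12$ and $\phi(\lambda)-\phi(0)\ge1/6$. By (1), this interval contains all positive eigenvalues. So the response of any spectral filter $A$ in Definition 3 satisfies
$$\|\Theta(\lambda)-\Theta(\lambda')\|\le12\kappa\,|\phi(\lambda)-\phi(\lambda')|\tag{10}$$
for all eigenvalues $\lambda,\lambda'$, including zero.

*Step 2: spectral filters.* Let $\chi$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first absolute moment, and its Fourier transform vanishes outside $[-1,1]$. Put $\tau=N^{-1/4}$ and
$$\tilde f=\int e^{\mathrm itH/\tau}f\,e^{-\mathrm itH/\tau}\chi(t)\,dt .$$
Then $\|\tilde f\|\le N$ and $\|f-\tilde f\|\le C\|[f,H]\|/\tau$.

Let $P_j$ be the spectral projection of $H$ for $[j\tau,(j+1)\tau)$. By the choice of $\chi$, we have $P_j\tilde fP_{j'}=0$ for $|j-j'|\ge2$. Since $A$ commutes with each $P_j$, the commutator $[\tilde f,A]$ is block tridiagonal as well.

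By (10), on the range of $P_j+P_{j+1}$ the filter $A$ is within $24\kappa\tau$ of a map $X\mapsto X\Theta$ with constant $\Theta$. Such a map commutes with $\tilde f$. Each block of $[\tilde f,A]$ thus has norm at most $48\kappa\tau N$. Summing the three block diagonals gives
$$\|[f,A]\|\le2\|f-\tilde f\|+144\kappa\tau N\le C\kappa N^{3/4}\log n .\tag{11}$$

*Step 3: local layers.* Consider a layer of the second type. Let $Y$ be the difference of two inputs, and $Y'$ the difference of the outputs. Making the two inputs agree outside $\{f>t-\kappa\}$ does not affect the outputs on $\{f>t\}$. Nonexpansiveness therefore gives $\|1_{f>t}Y'\|\le\|1_{f+\kappa>t}Y\|$. Squaring and integrating against $2t\,dt$ on $(0,\infty)$ yields
$$\|fY'\|\le\|(f+\kappa)Y\|\le\|fY\|+\kappa\|Y\| .\tag{12}$$

*Step 4: the whole network.* Take two inputs that differ only at $u$, and let $Y_\ell$ be the difference of the features after $\ell$ layers. Then $fY_0=0$ and $\|Y_\ell\|\le\|Y_0\|$. By (11) and (12), each layer increases $\|fY_\ell\|$ by at most $C\kappa N^{3/4}(\log n)\|Y_0\|$. Hence
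$$(N-1)\,|Y_L[v]|\le\|fY_L\|\le C\kappa LN^{3/4}(\log n)\|Y_0\| .$$
The gain is thus at most $C\kappa LN^{-1/4}\log n$. Since $N=2^h$, this is at most $C\kappa Le^{-c\sqrt{\log n}}$. ∎

### A.8 Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bound is Theorem 1 with $\varepsilon=1/2$. Theorem 2 and Proposition 1 give $L^*\ge ce^{c\sqrt{\log n}}$.

For the dependence on the degree, take the complete graph on $\Delta+1$ nodes. Its Laplacian has two eigenvalues, so a wavelet layer has the form
$$AX=X\Theta'+E_0X(\Theta-\Theta'),\qquad\|\Theta\|,\|\Theta'\|\le1 .$$
Therefore $|(AY)[v]|\le|Y[v]|+2\|Y\|/\sqrt{\Delta+1}$. Activations do not increase differences in row $v$. So the gain is at most $2L/\sqrt{\Delta+1}$, and $L^*\ge\sqrt\Delta/4$. Combining both bounds with $L^*\ge1$ proves the claim. ∎

**Corollary 2.** Keep $RX$ in control channels. For any fixed depth and large enough $R$, Lemma 6 with $r=1$ lets every node apply its own 1-Lipschitz map fixing zero in every layer.

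Fix a node $o$, and use one group of $2N+1$ channels for each node. The network has four stages.

1. Each node $x$ places $s[x]$ in the first channel of group $x$.
2. For all $x\ne o$ in parallel, group $x$ runs Lemma 2 from $x$ to $o$, with $\sqrt{3\delta}=\varepsilon/2$. Group $o$ is left unchanged. The first channels of the groups at $o$ then form a vector $\tilde s\in\mathbb R^V$ with $\|\tilde s\|\le\|s\|$ and $\|\tilde s-s\|\le\frac\varepsilon2\|s\|$.
3. Node $o$ replaces this vector by $\Phi(\tilde s)$. All other signal entries are set to zero.
4. For all $x\ne o$, group $x$ runs Lemma 2 from $o$ to $x$. Each node $x$ then outputs the first channel of group $x$.

Every operation on the signal channels is nonexpansive and fixes zero, so their rows have norm at most one throughout. The output differs from $\Phi(\tilde s)$ by at most $\frac\varepsilon2\|\Phi(\tilde s)\|\le\frac\varepsilon2\|s\|$. Hence it differs from $\Phi(s)$ by at most $\varepsilon\|s\|$. The depth is $2m+O(1)\le L_0$. ∎
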